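# CFAB-PPI: Exact and Nearly Optimal Bayes-Assisted Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference (PPI) can be sharpened by a prior on the bias of the predictions. The existing method for doing so, FAB-PPI, splits the error level between two confidence regions and adds them. Its asymptotic coverage is known to be at least $1-\alpha$ for two priors. We replace the sum by a conditioning step. The new region has asymptotic coverage equal to $1-\alpha$, uniformly over distributions, in every dimension and for a broad class of priors. Near a well-calibrated predictor, it has the least Bayes risk of all asymptotically exact regions. For priors of bounded influence, such as the horseshoe, even conservative regions can reduce this risk only by a fraction $O(e^{-cN/n})$, where $n$ and $N$ are the labelled and unlabelled sample sizes. This exponential order is sharp. In comparison, the excess risk of FAB-PPI is at least of order $\sqrt{(n/N)\log(N/n)}$.

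## 1 Introduction

In many studies labels are expensive, while machine learning predictions are cheap but possibly biased. Prediction-powered inference (Angelopoulos et al., 2023a) uses a small labelled sample to correct this bias. When the analyst expects the bias to be small, it is natural to ask how much that belief can shorten a confidence region that must remain valid if the belief is wrong.

To fix notation, let $\{(X_i,Y_i)\}_{i\le n}$ be iid from $P$, and let $\{\widetilde X_j\}_{j\le N}$ be an independent sample from $P_X$. Given a predictor $f$ and a convex loss $\mathcal L_\theta$, $\theta\in\mathbb R^d$, with subgradient $\mathcal L'_\theta$, put
$$V_\theta=\mathcal L'_\theta(X,Y),\qquad U_\theta=\mathcal L'_\theta(X,f(X)).$$
The target $\theta^\star$ is a zero of $g_\theta=\mathbb E V_\theta$. We write $g_\theta=m_\theta+\Delta_\theta$, where $m_\theta=\mathbb E U_\theta$ and $\Delta_\theta$ is the *rectifier*.

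Cortinovis and Caron (2025) place a prior on $\Delta_\theta$ and build a frequentist, assisted by Bayes (FAB), region for it. They add a standard interval for $m_\theta$ and apply a union bound. Their main theorem gives asymptotic coverage at least $1-\alpha$, at a fixed $P$, for the Gaussian and horseshoe priors. The union bound is costly: in Section 5, a nominal 90% interval has limiting coverage 98%. Their experiments avoid this cost by treating $m_\theta$ as known, which is justified when $n/N\to0$.

We study a conditional version of their method, CFAB-PPI, that accounts for the uncertainty in $m_\theta$ without a union bound. It is:

- **Exact.** Its coverage tends to $1-\alpha$, uniformly in $P$. For the horseshoe, this holds whatever the ratio $n/N$ (Theorem 4.2).
- **Optimal.** It minimises the local Bayes risk among exact regions, and is exponentially close to the minimum among all valid regions (Theorem 4.5).
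- **More efficient than FAB-PPI.** In the scalar case its risk is strictly smaller, for every prior and every split of the error level (Proposition 4.6).
- **Robust.** Under the horseshoe, it reverts to the power-tuned PPI region when the predictions are poor (Proposition 4.7).

Sections 2 and 3 cover earlier work and background. Section 4 gives the method and its properties, Section 5 an example, and Section 6 the limitations. All proofs are in the supplementary sections, whose numbers begin with S.

## 2 Related Work

PPI++ (Angelopoulos et al., 2023b) adds power tuning to PPI, and its prior-free regions need no union bound. Our estimators are a matrix version of power tuning, close to those of Chen and Chen (2000) and Zhang et al. (2019). Lee and Kim (2026) study the optimality of PPI without a prior, and Li and Ignatiadis (2025) use shrinkage for point estimation. The closest works to ours are FAB-PPI and its sequential extension (Kilian et al., 2025). Both rely on a Minkowski sum.

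FAB regions go back to Pratt (1961, 1963) and were named by Yu and Hoff (2018). Cortinovis and Caron (2024) establish their robustness under heavy-tailed priors.

The conditioning idea is classical (Lehmann and Romano, 2005, §4.3). It underlies conditional tests in econometrics (Moreira, 2003; Aradillas Fernández, 2026), and Montiel Olea (2020) studies similar tests that maximise weighted average power. Hoff and Yu (2019) and Hoff (2023) use conditioning in FAB procedures. The Gaussian step in Theorem 4.5(i) is an instance of these arguments.

Conservative competitors are harder to handle. Lower bounds based on least favourable distributions are computed numerically by Elliott et al. (2015) and Kabaila and Kong (2016). We use the same duality, with a dual variable built analytically from Eddington's (1913) series for inverting Gaussian smoothing. In a related regression problem, Kabaila and Giri (2009) observed that their numerically optimised intervals had constant coverage, although only a lower bound was imposed. To our knowledge, the exponential bounds in Theorem 4.5(ii) and (iii) are new even in the Gaussian model.

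## 3 Background

Throughout, $G\sim\mathcal N(0,I_d)$ has density $\varphi$, and $\varphi_S$ is the $\mathcal N(0,S)$ density. We write $\chi$ for the $(1-\alpha)$ quantile of $|G|$, $z_p$ for the standard normal $p$ quantile, and $\|\cdot\|$ for the operator norm. The subscript $\theta$ is dropped when possible.

### 3.1 Bayes-Optimal Confidence Regions

A *prior* is a probability measure $\pi_0$ on $\mathbb R^d$ that is not supported on a hyperplane. Let $h=\pi_0*\varphi$ be its marginal likelihood and $\ell=\log h$. For $t\in\mathbb R^d$ and a matrix $M$ with $\|M\|\le1$, define
$$Q_{t,M}(w)=\ell(t+Mw)+\tfrac12|w|^2,\qquad \mathcal A_\alpha(t,M)=\{w: Q_{t,M}(w)\le q_\alpha(t,M)\},\tag{1}$$
where $q_\alpha(t,M)$ is the $(1-\alpha)$ quantile of $Q_{t,M}(G)$.

Given $x\sim\mathcal N(\beta,I)$, Pratt's region is $\{\beta:x-\beta\in\mathcal A_\alpha(\beta,I)\}$. It has the least prior expected volume among regions of level $1-\alpha$.

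### 3.2 FAB-PPI

Let $d=1$. Let $\widehat m'$ be the mean of $U$ over the unlabelled sample, and let $\overline U,\overline V$ be the labelled means. Put
$$\widehat\Delta'=\overline V-\widehat m'-\widehat\lambda(\overline U-\widehat m'),$$
where $\widehat\lambda$ is 1 or a power tuning estimate that converges in probability. Let $\widehat\sigma$ and $\widehat\sigma_m$ be the standard errors of $\widehat\Delta'$ and $\widehat m'$. For $0<\delta<\alpha$, the FAB-PPI region $\mathcal C^{\rm FAB}_{\alpha,\delta}$ contains $\theta$ when some $y\in\mathbb R$ satisfies
$$(\widehat\Delta'-y)/\widehat\sigma\in\mathcal A_\delta(y/\widehat\sigma,1),\qquad |\widehat m'+y|\le\widehat\sigma_m z_{1-(\alpha-\delta)/2}.\tag{2}$$
Theorem 4.1 of Cortinovis and Caron (2025) assumes central limit theorems for $\widehat\Delta'$ and $\widehat m'$, with consistent standard errors. For the Gaussian and horseshoe priors, it concludes that $\liminf\Pr(\theta^\star\in\mathcal C^{\rm FAB}_{\alpha,\delta})\ge1-\alpha$.

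## 4 CFAB-PPI

### 4.1 Estimators

Let $F=\operatorname{var}(U)$, $B=\operatorname{cov}(V,U)F^{-1}$ and $J=\operatorname{var}(V-BU)$. Their versions under the labelled empirical distribution are $\widehat F,\widehat B,\widehat J$. Let $\widehat m$ be the mean of $U$ over all $n+N$ inputs, and set
$$\widehat g=\overline V-\widehat B(\overline U-\widehat m),\qquad \widehat\Delta=\widehat g-\widehat m.\tag{3}$$
With $r=n/(n+N)$, the asymptotic covariances of $\sqrt n\,\widehat g$ and $\sqrt n\,\widehat\Delta$, and their cross-correlation, are
$$
\begin{aligned}
\Sigma&=J+rBFB^\top,\qquad \Gamma=J+r(B-I)F(B-I)^\top,\\
M&=\Gamma^{-1/2}\{J+r(B-I)FB^\top\}\Sigma^{-1/2}.
\end{aligned}\tag{4}
$$
We write $\widehat\Sigma,\widehat\Gamma,\widehat M$ for the plug-in estimates. Both $M$ and $\widehat M$ have norm at most one, and $M=I+O(r)$ as $r\to0$.

### 4.2 Confidence Regions

As in FAB-PPI, the prior describes the rectifier in units of its standard error. Define
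$$W_\theta=\sqrt n\,\widehat\Sigma_\theta^{-1/2}\widehat g_\theta,\qquad T_\theta=\sqrt n\,\widehat\Gamma_\theta^{-1/2}\widehat\Delta_\theta-\widehat M_\theta W_\theta.\tag{5}$$
The subtraction removes the correlation between the estimated rectifier and $W_\theta$. We therefore let $T_\theta$ select the acceptance region for $W_\theta$:
$$\mathcal C^{\rm CFAB}_\alpha=\{\theta:W_\theta\in\mathcal A_\alpha(T_\theta,\widehat M_\theta)\}.\tag{6}$$
Values of $\theta$ at which $\widehat F$ or $\widehat J$ is singular are excluded.

> **Algorithm 1: CFAB-PPI for convex estimation**
>
> **Input:** both samples, predictor $f$, prior $\pi_0$, error level $\alpha$.
>
> For each candidate $\theta$:
> 1. Compute the estimates (3) and the plug-in versions of (4).
> 2. Compute $W_\theta$ and $T_\theta$ from (5).
> 3. Compute the $(1-\alpha)$ quantile $q$ of $\ell(T_\theta+\widehat M_\theta G)+|G|^2/2$.
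> 4. Retain $\theta$ if $\ell(T_\theta+\widehat M_\theta W_\theta)+|W_\theta|^2/2\le q$.
>
> **Output:** the retained values.

### 4.3 Choosing the Prior

A prior has *bounded influence* if $L=\sup|\nabla\ell|<\infty$, and *vanishing influence* if $\nabla\ell(x)\to0$ as $|x|\to\infty$. We call it *regular* if
$$|\nabla\ell(x_k')-\nabla\ell(x_k)|=o(1+|\nabla\ell(x_k)|)\tag{7}$$
whenever $|x_k|\to\infty$ and $|x'_k-x_k|=o(|x_k|)$.

Vanishing influence implies both bounded influence and regularity. The horseshoe (Carvalho et al., 2010) has vanishing influence, as does its spherical version on $\mathbb R^d$ (Section S1.1). The standard Gaussian prior has $\nabla\ell(x)=-x/2$, so it is regular with unbounded influence.

### 4.4 Theoretical Properties

**Assumption 4.1.** The class $\mathcal P$ is such that, at $\theta=\theta^\star(P)$, the eigenvalues of the covariance of $(U,V)$ are bounded away from zero and $|(U,V)-\mathbb E(U,V)|^2$ is uniformly integrable over $P\in\mathcal P$.

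A single distribution qualifies as soon as this covariance is finite and nonsingular. The size of the rectifier is unrestricted.

**Theorem 4.2 (Exact uniform coverage).** *Let Assumption 4.1 hold, let $\pi_0$ be regular, and let $N=N_n$ be any sequence. If $\pi_0$ has unbounded influence, suppose also that the singular values of $M$ at $\theta^\star$ are bounded away from zero, uniformly over $\mathcal P$ and large $n$. Then*
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P}\left|\Pr\nolimits_P(\theta^\star\in\mathcal C^{\rm CFAB}_\alpha)-(1-\alpha)\right|=0.$$

The condition on $M$ holds once $N/n$ exceeds a constant depending on $\mathcal P$. It is not needed for the horseshoe. The proof also extends the coverage theorem for FAB-PPI itself to all regular priors (Remark S3.1).

In a Gaussian model with known variance, FAB regions are valid for every prior. With an estimated prior scale, some restriction is needed.

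**Proposition 4.3 (Failure for an irregular prior).** *Let $0<\delta<\alpha<1/2$ and $\pi_0=\sum_{k\ge1}2^{-k}\delta_{k^2}$. For every $\eta>0$ there is a mean estimation problem satisfying Assumption 4.1, with $N=n^2$ and $\widehat\lambda=1$, such that*
$$\liminf_n\Pr(\theta^\star\in\mathcal C^{\rm FAB}_{\alpha,\delta})\le1-2\delta+\eta,\qquad \liminf_n\Pr(\theta^\star\in\mathcal C^{\rm CFAB}_{\alpha})\le1-2\alpha+\eta.$$

In particular, FAB-PPI can undercover when $\delta>\alpha/2$.

We turn to efficiency. The prior describes rectifiers of order $n^{-1/2}$, so we compare regions at that scale.

**Assumption 4.4 (Local setting).** The ratio $n/(n+N)$ tends to $r\in(0,1)$. Under a distribution $P_0$, at $\theta_0=\theta^\star(P_0)$, the vector $(U,V)$ has mean zero and finite nonsingular covariance, and $\mathbb E[V\mid X]=BU$.

The last condition holds with $B=I$ for means, linear regression and logistic regression when $f$ is the regression function under $P_0$. We use it only for the lower bounds over arbitrary regions.

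In this setting, $\Sigma,\Gamma,M$ denote (4) at $P_0$ and the limiting $r$. We put $S=I-MM^\top$, which is positive definite with $\|S\|=O(r)$. Let $\pi$ be the law of $\Gamma^{1/2}\beta$ for $\beta\sim\pi_0$.

Section S2.3 constructs perturbations $P_{n,g,\Delta}$ of $P_0$ under which $g_{\theta_0}=g/\sqrt n$ and $\Delta_{\theta_0}=\Delta/\sqrt n$. Let $\mathcal C=(\mathcal C_n)$ be any sequence of measurable regions, which may use all the data and may be randomised. We call it *locally exact* if $\Pr_{n,0,\Delta}(\theta_0\in\mathcal C_n)\to1-\alpha$ for every $\Delta$. We call it *locally valid* if the lower limit is at least $1-\alpha$ for every $\Delta$. Its risk is the integrated probability of false coverage,
$$\operatorname{risk}(\mathcal C)=\iint\limsup_n\Pr\nolimits_{n,g,\Delta}(\theta_0\in\mathcal C_n)\,dg\,\pi(d\Delta).\tag{8}$$
This is the testing form of Bayes expected volume (Pratt, 1961), and Section 4.5 treats volume itself. Define
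$$v(M)=\int\!\!\int_{\mathcal A_\alpha(t,M)}h(t+Mw)\,dw\,dt,\qquad \mathcal V=\det(\Sigma)^{1/2}v(M).$$

**Theorem 4.5 (Optimality).** *Let Assumption 4.4 hold.*

*(i) For every prior, $\mathcal C^{\rm CFAB}_\alpha$ is locally exact and has risk $\mathcal V<\infty$. Every locally exact region has risk at least $\mathcal V$.*

*(ii) If $|\nabla\ell|\le L$, there are $c_1,c_2>0$, depending only on $(d,\alpha,L)$, such that every locally valid region satisfies*
$$\operatorname{risk}(\mathcal C)\ge\left(1-c_1e^{-c_2/\|S\|}\right)\mathcal V.$$

*(iii) Let $d=1$ and $B=F=J=1$, so that $S=r/(1+r)$. For every $\alpha$ there are a constant $c_3$, ratios $r_k\to0$, priors with $|\ell'|\le2$, and corresponding locally valid regions whose risk is at most $(1-e^{-c_3/r_k})\mathcal V$.*

Thus no valid method improves on CFAB-PPI by more than a fraction $O(e^{-cN/n})$. By (iii), this order cannot be improved over the class of priors with $L=2$. The loss from the Minkowski sum is far larger.

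**Proposition 4.6 (Comparison with FAB-PPI).** *Let Assumption 4.4 hold, with $d=1$ and $\alpha\le1/2$. For every prior and every $\delta\in(0,\alpha)$, we have $\operatorname{risk}(\mathcal C^{\rm FAB}_{\alpha,\delta})>\mathcal V$. For a prior of bounded influence, as $r\to0$ with $P_0$ fixed,*
$$\inf_{\delta}\operatorname{risk}(\mathcal C^{\rm FAB}_{\alpha,\delta})-\mathcal V\ge(2-o(1))\sqrt{F\,r\log(1/r)}.$$

Finally, heavy tails keep the region close to the power-tuned region $\{\theta:|W_\theta|\le\chi\}$ when the prior is wrong.

**Proposition 4.7 (Robustness).** *If $|\nabla\ell|\le L$, every $\theta\in\mathcal C^{\rm CFAB}_\alpha$ satisfies $|W_\theta|\le\chi+2L$. If the prior has vanishing influence, then for each $\eta>0$ there is $x_0$ such that, whenever $\sqrt n|\widehat\Gamma_\theta^{-1/2}\widehat\Delta_\theta|\ge x_0$,*
$$|W_\theta|\le\chi-\eta\ \Longrightarrow\ \theta\in\mathcal C^{\rm CFAB}_\alpha\ \Longrightarrow\ |W_\theta|\le\chi+\eta.$$

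### 4.5 CFAB-PPI for Mean Estimation

For the squared loss, $\widehat g_\theta=\theta-\widehat\theta$, where $\widehat\theta$ is the power-tuned estimator of $\mathbb EY$. The matrices and $\widehat x=\sqrt n\,\widehat\Gamma^{-1/2}\widehat\Delta$ do not depend on $\theta$. Hence
$$\mathcal C^{\rm CFAB}_\alpha=\widehat\theta+n^{-1/2}\widehat\Sigma^{1/2}\{w:w\in\mathcal A_\alpha(\widehat x-\widehat Mw,\widehat M)\}.\tag{9}$$

**Corollary 4.8 (Expected volume).** *Consider mean estimation under Assumption 4.4, with a prior of bounded influence. Let exactness and validity refer to coverage of the mean of $P_{n,g,\Delta}$, for every $(g,\Delta)$. Then Theorem 4.5(i), Theorem 4.5(ii) and Proposition 4.6 hold with the risk replaced by*
$$\sup_g\int\limsup_n n^{d/2}\,\mathbb E_{n,g,\Delta}[\operatorname{vol}(\mathcal C_n)]\,\pi(d\Delta).\tag{10}$$

## 5 Example

Consider the biased predictions model of Cortinovis and Caron (2025), where $X$ and $Y-X$ are independent standard normals and $f(X)=X+\gamma$. Take a fixed $\gamma\ne0$, the horseshoe prior, $\alpha=0.1$ and $N=10n$. For FAB-PPI, take $\widehat\lambda=1$ and $\delta=0.08$. Their Proposition 4.2 and our Proposition 4.7 give the following limits.

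| Method | $\sqrt n\,\times$ half-length | Coverage |
|---|---|---|
| FAB-PPI | $z_{0.96}+z_{0.99}/\sqrt{10}\approx2.49$ | $\approx0.98$ |
| CFAB-PPI | $z_{0.95}\sqrt{12/11}\approx1.72$ | $0.90$ |

## 6 Discussion and Extensions

Conditioning makes Bayes-assisted PPI asymptotically exact and removes the parameter $\delta$. It also leaves only an exponentially small margin for further gains in local Bayes risk.

Our results are asymptotic, in fixed dimension, and we report no simulations. The constants in Theorem 4.5(ii) are not optimised, so that bound is informative only for large $N/n$. Part (iii) uses specially constructed priors and does not determine the gap for the horseshoe. When $d>1$, Theorem 4.2 covers the spherical horseshoe, but not a product of horseshoes. Like FAB-PPI, the method generally requires a grid of values of $\theta$.

## References

- Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023a). Prediction-powered inference. *Science* 382.
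- Angelopoulos, A. N., Duchi, J. C. and Zrnic, T. (2023b). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
- Aradillas Fernández, A. (2026). Approximate minimax regret for conditionally similar tests. arXiv:2611.06557.
- Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.
- Chen, Y.-H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. *JRSS B* 62.
- Cortinovis, S. and Caron, F. (2024). Bayes-assisted confidence regions: Focal point estimator and bounded-influence priors. arXiv:2410.20169.
- Cortinovis, S. and Caron, F. (2025). FAB-PPI: Frequentist, assisted by Bayes, prediction-powered inference. *ICML*. arXiv:2502.02363.
- Eddington, A. S. (1913). On a formula for correcting statistics for the effects of a known probable error of observation. *MNRAS* 73.
- Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83.
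- Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli* 29.
- Hoff, P. and Yu, C. (2019). Exact adaptive confidence intervals for linear regression coefficients. *Electron. J. Statist.* 13.
- Kabaila, P. and Giri, K. (2009). Confidence intervals in regression utilizing prior information. *J. Statist. Plann. Inference* 139.
- Kabaila, P. and Kong, Y. (2016). Lower bounds on integrated risk, subject to inequality constraints. *Aust. N. Z. J. Stat.* 58.
- Kilian, V., Cortinovis, S. and Caron, F. (2025). Anytime-valid, Bayes-assisted, prediction-powered inference. arXiv:2505.18000.
- Lee, S. Y. and Kim, J. K. (2026). Statistical optimality of prediction-powered inference. arXiv:2606.08730.
- Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.
- Li, S. and Ignatiadis, N. (2025). Prediction-powered adaptive shrinkage estimation. arXiv:2502.14166.
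- Montiel Olea, J. L. (2020). Admissible, similar tests: A characterization. *Econometric Theory* 36.
- Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71.
- Pratt, J. W. (1961). Length of confidence intervals. *JASA* 56.
- Pratt, J. W. (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. *Ann. Math. Statist.* 34.
- Yu, C. and Hoff, P. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika* 105.
- Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: General theory and estimation of means. *Ann. Statist.* 47.

---

## S1 Additional Background Material

### S1.1 Horseshoe Prior

Let $\beta\mid\nu\sim\mathcal N(0,\nu^2I_d)$, with $\nu$ standard half-Cauchy. The variable $u=1/(1+\nu^2)$ is $\mathrm{Beta}(1/2,1/2)$, so
$$h(x)\propto\int_0^1u^{(d-1)/2}(1-u)^{-1/2}e^{-u|x|^2/2}\,du.$$
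Thus $\nabla\ell(x)=-x\,\mathbb E[u\mid x]$. Watson's lemma gives $\mathbb E[u\mid x]\sim(d+1)/|x|^2$, so the influence vanishes.

### S1.2 Two Standard Tools

**Asymptotic representation of tests** (Lehmann and Romano, 2005, Theorem 13.4.1). Suppose that, for each $z\in\mathbb R^p$, the log-likelihood ratio of $P_{n,z}$ to $P_{n,0}$ is
$$z^\top\Omega^{-1}\xi_n-\tfrac12z^\top\Omega^{-1}z+o_P(1),$$
where $\xi_n\Rightarrow\mathcal N(0,\Omega)$ under $P_{n,0}$. Then every sequence of tests has a subsequence whose power functions converge pointwise to that of a randomised test in the experiment $\mathcal N(z,\Omega)$.

**Uniform implicit functions.** Let $H(y,s)$ be holomorphic on $\{|y|<\eta,|s|<\eta\}\subset\mathbb C^p\times\mathbb C$, with $|H|\le b$, $H(0,0)=0$ and $|\partial_sH(0,0)|\ge c>0$. Then $H(y,s(y))=0$ has a holomorphic solution with $s(0)=0$ and $|s|<\eta$, on a ball whose radius depends only on $(\eta,b,c)$.

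Indeed, Cauchy's estimates give $H(y,s)=s\,\partial_sH(0,0)+O(|y|+|s|^2)$, and Rouché's theorem on a small circle gives a unique simple zero. If $H$ is real at real arguments, uniqueness shows that $s$ is too.

## S2 Derivations

### S2.1 Acceptance Regions

The posterior covariance in the model $x\sim\mathcal N(\beta,I)$ is $I+\nabla^2\ell(x)\succ0$. Therefore
$$\nabla^2Q_{t,M}=M^\top(I+\nabla^2\ell)M+(I-M^\top M)\succ0.\tag{S1}$$
So $Q_{t,M}$ is strictly convex, its level sets are null, and $\mathcal A_\alpha(t,M)$ is convex with Gaussian mass $1-\alpha$.

**Lemma S2.1.** *Let continuous functions $\Psi_k$ converge locally uniformly on $\mathbb R^d$ to a function $\Psi$ with null level sets, and let $\alpha_k\to\alpha$. Then the $(1-\alpha_k)$ quantile $q_k$ of $\Psi_k(G)$ tends to the $(1-\alpha)$ quantile $q$ of $\Psi(G)$. If $w_k\to w$ and $\Psi(w)\ne q$, then $\mathbf 1\{\Psi_k(w_k)\le q_k\}\to\mathbf 1\{\Psi(w)\le q\}$.*

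*Proof.* We have $\Psi_k(G)\to\Psi(G)$ almost surely. The limit law has no atoms, and its support is an interval because $\mathbb R^d$ is connected. Its quantiles are therefore unique, which gives $q_k\to q$. The last claim follows. ∎

**Lemma S2.2.** *If $\ell$ is $L$-Lipschitz, then $q_\alpha(t,M)\le\ell(t)+\chi^2/2+L\chi$, and $|w|\le\rho_0:=\chi+2L$ on $\mathcal A_\alpha(t,M)$.*

*Proof.* We have $|Q_{t,M}(w)-\ell(t)-|w|^2/2|\le L|w|$. Applying this on $\{|w|\le\chi\}$ bounds the quantile. On $\mathcal A_\alpha$ it then gives $(|w|-L)^2\le(\chi+L)^2$. ∎

### S2.2 Joint Central Limit Theorem

Take any sequence of laws of $(U,V)$ satisfying the moment conditions of Assumption 4.1. Pass to a subsequence along which $F,B,J,r$ converge. With $\varepsilon=V-g-B(U-m)$,
$$\widehat g-g=\overline\varepsilon+B(\widehat m-m)-(\widehat B-B)(\overline U-\widehat m).$$
Uniform integrability gives consistency of the sample covariances, so the last term is $o_P(n^{-1/2})$. It also gives Lindeberg's condition. Since $\varepsilon$ and $U$ are uncorrelated,
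$$\sqrt n(\overline\varepsilon,\widehat m-m)\Rightarrow\mathcal N(0,\operatorname{diag}(J,rF)).$$
Hence the plug-in matrices are consistent, and
$$\sqrt n\left(\widehat\Sigma^{-1/2}(\widehat g-g),\ \widehat\Gamma^{-1/2}(\widehat\Delta-\Delta)\right)\Rightarrow\mathcal N\left(0,\begin{pmatrix}I&M^\top\\M&I\end{pmatrix}\right).\tag{S2}$$

### S2.3 The Limit Experiment

Work under Assumption 4.4, at $\theta_0$, and put $Z=(V-BU,U)$. Let $Z_n$ be the centred version of $Z\mathbf 1\{|Z|\le n^{1/4}\}$. The symmetric matrix $\mathcal I_n=\mathbb E_0[ZZ_n^\top]$ tends to $\operatorname{diag}(J,F)$. For $(g,\Delta)\in\mathbb R^{2d}$, set $m=g-\Delta$, $z=(g-Bm,m)$ and
$$\frac{dP_{n,g,\Delta}}{dP_0}=1+n^{-1/2}z^\top\mathcal I_n^{-1}Z_n.$$
This tends to one uniformly, so it is a density for large $n$. For the remaining $n$, use $P_0$. The mean of $Z$ is then exactly $z/\sqrt n$, so $g_{\theta_0}=g/\sqrt n$ and $\Delta_{\theta_0}=\Delta/\sqrt n$. Section S2.2 applies to these laws.

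The labelled score converges in $L^2(P_0)$ to $z^\top\operatorname{diag}(J,F)^{-1}Z$. The unlabelled score is its conditional expectation given $X$, which converges to $m^\top F^{-1}U$ because $\mathbb E_0[V-BU\mid X]=0$. Expanding the logarithm to second order gives the expansion in Section S1.2, with
$$\xi_n=\sqrt n(\overline V-B\overline U,\ \widehat m),\qquad\Omega=\operatorname{diag}(J,rF).$$

After an invertible linear map, the limit experiment consists of a normal vector $(\bar g,\bar\Delta)$ with mean $(g,\Delta)$ and covariance specified by (4). Put $W=\Sigma^{-1/2}\bar g$ and $T=\Gamma^{-1/2}\bar\Delta-MW$. When $g=0$, these are independent, with $W\sim\mathcal N(0,I)$ and $T\sim\mathcal N(\beta,S)$, where $\beta=\Gamma^{-1/2}\Delta$.

Describe a test by its acceptance probability $a(w,t)\in[0,1]$, and let
$$e_a(t)=\int a(w,t)\varphi(w)\,dw-(1-\alpha)$$
be its excess conditional coverage. The test is valid if $e_a*\varphi_S\ge0$ everywhere, and exact if $e_a*\varphi_S=0$.

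Integrating the density of $(W,T)$ over $g$ gives $\det(\Sigma)^{1/2}\varphi(t+Mw-\beta)$. The risk of the test is therefore
$$\iint\mathbb E_{g,\Delta}[a]\,dg\,\pi(d\Delta)=\det(\Sigma)^{1/2}\iint a(w,t)h(t+Mw)\,dw\,dt.\tag{S3}$$

Finally, let $K(t)=K_\alpha(t)=(2\pi)^{d/2}e^{q_\alpha(t,M)}$. The indicator of $w\in\mathcal A_\alpha(t,M)$ is
$$a^\star(w,t)=\mathbf 1\{h(t+Mw)\le K(t)\varphi(w)\}.$$
Since $(a-a^\star)\{h(t+Mw)-K(t)\varphi(w)\}\ge0$, for every $t$ we have
$$\int a\,h(t+Mw)\,dw\ \ge\ \int a^\star h(t+Mw)\,dw+K(t)e_a(t).\tag{S4}$$
This Neyman–Pearson inequality holds for every $\|M\|\le1$.

## S3 Proofs

### S3.1 Theorem 4.2: Exact Uniform Coverage

It suffices to show that, for any sequence $P_n\in\mathcal P$, every subsequence has a further subsequence with limiting coverage $1-\alpha$. Start from one on which (S2) holds, with $M$ the limiting cross-correlation. Let $\Gamma_n,\Delta_n$ be the population quantities under $P_n$. At $\theta^\star$, write
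$$T_n=H_n\mu_n+R_n,\qquad H_n=\widehat\Gamma^{-1/2}\Gamma_n^{1/2},\qquad\mu_n=\sqrt n\,\Gamma_n^{-1/2}\Delta_n.$$
By (S2), $(W_n,R_n,\widehat M,H_n)\Rightarrow(W,R,M,I)$, where $W\sim\mathcal N(0,I)$ is independent of $R$. By Skorokhod's theorem, we may take this convergence to be almost sure.

Put $b_n=\nabla\ell(\mu_n)$. If $|\mu_n|\to\infty$, then $T_n+\widehat Mw=\mu_n+o(|\mu_n|)$, locally uniformly in $w$. Integrating the gradient and using (7), we obtain, again locally uniformly,
$$Q_{T_n,\widehat M}(w)-\ell(T_n)=b_n^\top\widehat Mw+\tfrac12|w|^2+o(1+|b_n|).$$
Along a further subsequence, one of three cases holds.

1. If $\mu_n\to\mu$, then $Q_{T_n,\widehat M}\to Q_{\mu+R,M}$.
2. If $|\mu_n|\to\infty$ and $b_n\to b$, then $Q_{T_n,\widehat M}(w)-\ell(T_n)\to b^\top Mw+|w|^2/2$.
3. If $|b_n|\to\infty$ and $b_n/|b_n|\to b$, then $\{Q_{T_n,\widehat M}(w)-\ell(T_n)\}/|b_n|\to b^\top Mw$. Here the influence is unbounded, so $M$ is invertible and $M^\top b\ne0$.

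Increasing affine transformations of $Q$ do not change the acceptance region. In each case the limit $\Psi$ has null level sets and is independent of $W$. By Lemma S2.1, the coverage indicator converges almost surely to $\mathbf 1\{\Psi(W)\le q\}$, whose conditional mean given $R$ is $1-\alpha$. Bounded convergence finishes the proof. ∎

**Remark S3.1.** The same argument applies to $W_n=(\widehat\Delta'-\Delta)/\widehat\sigma$ and $T_n=\Delta/\widehat\sigma$, with $M=1$ and $R_n=0$. The FAB region for the rectifier is therefore asymptotically exact for every regular prior. A union bound then extends Theorem 4.1 of Cortinovis and Caron (2025), under its own assumptions, to these priors.

### S3.2 Proposition 4.3: Failure for an Irregular Prior

Put $s_k=k+1/2$ and $t_k=k^2+s_k$. The atoms $k^2$ and $(k+1)^2$ are at distance $s_k$ from $t_k$, and for $k\ge2$ all others are at distance at least $2s_k$. Hence, locally uniformly in $y$,
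$$h(t_k+y)\sim2^{-k}\varphi(s_k)e^{-y^2/2}\left(e^{-s_ky}+\tfrac12e^{s_ky}\right),\qquad\frac{\ell(t_k+y)-\ell(t_k)}{s_k}\to|y|.$$

Let $f(X)$ be standard normal and $f(X)-Y=b+\xi$, where $b>0$ and $\xi$ is a centred Bernoulli$(3/4)$ variable independent of $X$. Write $\sigma^2=3/16$ and $G_n=\sqrt n\,\overline\xi/\sigma$. The sample standard deviation of $\xi$ is $\widehat s=\sigma-G_n/(4\sqrt n)+O_P(1/n)$.

Choose $n_k$ with $\sqrt{n_k}\,b/\sigma-t_k\to0$, which is possible because the increments of $\sqrt n$ vanish. Along this sequence,
$$\sqrt n\,b/\widehat s=t_k+\kappa G_n+o_P(1),\qquad\kappa=4b/3.$$

Since $N=n^2$, every $y$ allowed by the second condition in (2) at $\theta^\star$ equals $b+O_P(1/n)$, uniformly. The first condition thus concerns pairs $(w,t)=(G_n,t_k+\kappa G_n)+o_P(1)$. The pair $(W_{\theta^\star},T_{\theta^\star})$ has the same expansion, because $\widehat\Sigma$ and $\widehat\Gamma$ equal $\widehat s^{\,2}+O_P(1/n)$ and $\widehat M\to1$.

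Let $\zeta_\delta(t)$ be the $(1-\delta)$ quantile of $|t+G|$ for fixed $t$. By Skorokhod's theorem and Lemma S2.1, the upper limit of the FAB-PPI coverage along $n_k$ is at most
$$\Pr\{(1+\kappa)|G|\le\zeta_\delta(\kappa G)\}.$$
As $|t|\to\infty$, $\zeta_\delta(t)-|t|\to z_{1-\delta}$. The bound therefore tends to $\Pr(|G|\le z_{1-\delta})=1-2\delta$ as $b\to\infty$. For CFAB-PPI, replace $\delta$ by $\alpha$. ∎

### S3.3 Theorem 4.5(i): Optimality among Exact Regions

By Lemma S2.1, the acceptance indicator in (6) is continuous at every $(w,t,M)$ with $Q_{t,M}(w)\ne q_\alpha(t,M)$. For fixed $M$, the exceptional pairs $(w,t)$ form a null set. By (S2), the acceptance probabilities converge to those of $a^\star$. Thus CFAB-PPI is locally exact and, by (S3), has risk $\mathcal V$. Taking $a=\mathbf 1\{|w|\le\chi\}$ in (S4) shows that $\mathcal V<\infty$.

For any region $\mathcal C$, Section S1.2 yields a subsequential limit test $a$, whose risk is at most $\operatorname{risk}(\mathcal C)$. If $\mathcal C$ is locally exact, then $e_a*\varphi_S=0$. Completeness of the normal location family gives $e_a=0$ almost everywhere. Integrating (S4) proves the bound. ∎

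### S3.4 Theorem 4.5(ii): The Bound for All Valid Regions

A valid test may have $e_a<0$ at some values of $t$. We limit the resulting gain by approximating $K$ with a nonnegative mixture of translates of $\varphi_S$. This requires bounds on derivatives of every order.

**Lemma S3.2.** *Let $|\nabla\ell|\le L$. There is $b=b(d,\alpha,L)$ such that, for all $t$, all $\|M\|\le1$, all multi-indices $\nu$ and all $|\alpha'-\alpha|\le1/b$,*
$$K\le bh,\qquad|\partial^\nu K|\le b^{|\nu|}|\nu|!\,K,\qquad|K_{\alpha'}-K|\le b|\alpha'-\alpha|K.$$

*Proof.* The first bound follows from Lemma S2.2. Below, "uniform" means depending only on $(d,\alpha,L)$, and $c$ denotes uniform positive constants.

*Step 1: holomorphic extension of $\ell$.* The function $h$ is entire, and its integral formula gives $|h(x+iy)|\le e^{|y|^2/2}h(x)$. Hence $|h(x+\zeta)/h(x)|\le e^{L+1/2}$ for real $x$ and complex $|\zeta|\le1$. By the Schwarz lemma, this ratio is within $1/2$ of one on a ball of uniform radius. On that ball, $\ell(x+\zeta)-\ell(x)$ is holomorphic and bounded by one.

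*Step 2: strong convexity.* Fix $x$ and a unit vector $\omega$. Under the posterior given $x$, let $\xi$ be the centred version of $\omega^\top\beta$. Then
$$\log\mathbb Ee^{s\xi}=\tfrac12s^2+\ell(x+s\omega)-\ell(x)-s\,\omega^\top\nabla\ell(x),$$
which is within $2L|s|$ of $s^2/2$. At $s=4L+2$, the Cauchy–Schwarz inequality gives
$$1\le\mathbb Ee^{s\xi}-1\le s\,\mathbb E[|\xi|e^{s|\xi|}]\le s\,(\mathbb E\xi^2)^{1/2}(2e^{2s^2+4Ls})^{1/2}.$$
So $I+\nabla^2\ell\succeq cI$. By (S1), $\nabla^2Q_{t,M}\succeq cI$.

*Step 3: shape of the acceptance region.* Fix $t$, and write $Q=Q_{t,M}$ and $q=q_\alpha(t,M)$. Let $w_0$ minimise $Q$. By Step 2, $\mathcal A_\alpha$ lies in a ball of squared radius $2(q-Q(w_0))/c$. Its Gaussian mass is $1-\alpha$, so $q-Q(w_0)\ge c$.

Let $w_0+\varrho(\omega)\omega$ be the boundary point in direction $\omega$. By Lemma S2.2, $|\nabla Q|\le L+\rho_0$ on $\mathcal A_\alpha$, and hence $c\le\varrho(\omega)\le2\rho_0$. By convexity, the radial derivative of $Q$ at this point is at least $(q-Q(w_0))/\varrho(\omega)$. It therefore lies in $[c,L+\rho_0]$.

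*Step 4: holomorphic extension of the quantile.* Apply the implicit function statement of Section S1.2 to
$$Q_{t+z,M}\big(w_0+(\varrho(\omega)+s)\omega\big)=q+y,$$
reading $|w|^2$ as $w^\top w$. Steps 1 and 3 supply uniform constants. We obtain a solution $s_\omega(z,y)$ that is holomorphic and uniformly bounded on a complex ball of uniform radius, and continuous in $\omega$. Define
$$\mathcal G(z,y)=\int_{|\omega|=1}\int_0^{\varrho(\omega)+s_\omega(z,y)}\varphi(w_0+u\omega)\,u^{d-1}\,du\,d\omega.$$
For $d=1$, the outer integral is a sum over two points. The function $\mathcal G$ is holomorphic and uniformly bounded on the same ball. For small real $(z,y)$, it is the Gaussian mass of the convex set $\{Q_{t+z,M}\le q+y\}$.

The derivative $\partial_ys_\omega(0,0)$ is the reciprocal of the radial derivative, so Step 3 gives $\partial_y\mathcal G(0,0)\ge c$. Apply Section S1.2 again, now to $\mathcal G(z,y)=1-\alpha'$. This gives a uniformly bounded holomorphic function $y(z,\alpha')$ on a ball of uniform radius around $(0,\alpha)$.

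After reducing that radius by a uniform factor, we have $K_{\alpha'}(t+z)=K(t)e^{y(z,\alpha')}$ at real arguments. Cauchy's estimates give the two remaining bounds. ∎

*Proof of Theorem 4.5(ii).* Let $\mathcal D=\frac12\sum_{i,j}S_{ij}\partial_i\partial_j$ and $k=\lfloor1/(e\,d^2b^2\|S\|)\rfloor$. By Lemma S3.2 and the inequality $(2j)!/j!\le(2j)^j$,
$$\frac{|\mathcal D^jK|}{j!}\le(d^2b^2\|S\|j)^jK\le e^{-j}K,\qquad1\le j\le k.\tag{S5}$$
Suppose that $k\ge1$, and define
$$\Lambda_u=\sum_{j=0}^{k-1}\frac{(-u\mathcal D)^jK}{j!},\qquad0\le u\le1.$$
Since $\sum_{j\ge1}e^{-j}<1$, (S5) gives $\Lambda_1\ge0$.

All derivatives of $K$ are bounded and integrable. The heat equation and a telescoping sum therefore give
$$\frac d{du}(\Lambda_u*\varphi_{uS})=\frac{(-u)^{k-1}}{(k-1)!}\,(\mathcal D^kK)*\varphi_{uS}.$$
Integrating over $u\in(0,1)$, we obtain
$$\|\Lambda_1*\varphi_S-K\|_{L^1}\le\|\mathcal D^kK\|_{L^1}/k!\le be^{-k}.\tag{S6}$$
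If $k=0$, the same bound holds with $\Lambda_1=0$.

Let $a$ be a subsequential limit test of a locally valid region. Then
$$\int(\Lambda_1*\varphi_S)\,e_a=\int\Lambda_1\,(e_a*\varphi_S)\ge0.$$
Since $|e_a|\le1$, (S6) yields $\int Ke_a\ge-be^{-k}$. By (S3) and (S4),
$$\operatorname{risk}(\mathcal C)\ge\det(\Sigma)^{1/2}\{v(M)-be^{-k}\}.$$
Each acceptance region has volume at least $1-\alpha$, and $h(t+Mw)\ge e^{-L\rho_0}h(t)$ on it. Hence $v(M)\ge(1-\alpha)e^{-L\rho_0}$, which gives the stated relative bound. ∎

### S3.5 Theorem 4.5(iii): Sharpness

Here $d=1$. Let $K^\circ(t)$ be the $(1-\alpha)$ quantile of $\cosh(t+G)e^{G^2/2}$, and let $\mathsf P_k$ be the Legendre polynomials.

**Lemma S3.3.** *There is $b_0>0$ such that $|\int_{-1}^1K^\circ\mathsf P_k|\ge e^{-b_0k}$ for infinitely many $k$.*

*Proof.* For $u\ge0$, let $H(u)$ be the $(1-\alpha)$ quantile of $(e^{-G}+ue^G)e^{G^2/2}$. This expression is strictly log-convex in $G$, so its derivative is nonzero at both ends of the relevant sublevel interval. By the implicit function theorem, $H$ is real analytic on $(0,\infty)$ and extends analytically across zero. Moreover,
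$$2e^tK^\circ(t)=H(e^{2t}),\qquad H(u)=uH(1/u).$$
At $u=0$, the ends of the interval are $w_\pm=1\pm s$ for some $s>0$, and the slopes there have equal magnitude. Implicit differentiation gives
$$\frac{H'(0)}{H(0)}=\frac{\sum_\pm\varphi(w_\pm)e^{2w_\pm}}{\sum_\pm\varphi(w_\pm)}=e^2,\tag{S7}$$
because $\varphi(w_\pm)e^{2w_\pm}=e^2\varphi(w_\mp)$.

Suppose the lemma is false. Since $|\mathsf P_k(z)|\le(2|z|+1)^k$, the Legendre series of $K^\circ$ then defines an entire function. By real analyticity, it agrees with $K^\circ$ on $\mathbb R$.

The entire function $2e^tK^\circ(t)$ equals $H(e^{2t})$ on a left half-plane, so it has period $\pi i$. It follows that $H$ extends to an entire function. The identity $H(u)=uH(1/u)$ gives at most linear growth, so $H$ is affine, and the same identity forces $H(u)=H(0)(1+u)$. This contradicts (S7). ∎

*Proof of Theorem 4.5(iii).* Take a large $k$ given by Lemma S3.3. Put $r=\kappa/k$, with a constant $\kappa\ge1$ to be chosen. Then $M=(1+r)^{-1/2}\in[1/2,1]$ and $S/M^2=r$.

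*The prior.* Let $\pi_0$ have a density proportional to $\cosh(\beta/M)$ on $[-k,k]$, continued outside this interval by exponential decay at rate $1/M$. Its log-density is 2-Lipschitz, so $\ell$ is too. Its normalising constant is at most $e^{3k}$. On any fixed bounded set, $h(x)$ is proportional to $\cosh(x/M)$ up to a factor $1+O(e^{-k^2/4})$.

By Lemma S2.2, the acceptance intervals for both $h$ and $\cosh(\cdot/M)$ lie in a fixed bounded set. The corresponding quantiles therefore agree up to the same factor. Thus
$$K(Mt)=\gamma_k\{K^\circ(t)+O(e^{-k^2/4})\}\quad\text{for }|t|\le1,\qquad\gamma_k\ge e^{-3k}.$$
For a suitable sign, the function $p(t)=\pm\mathsf P_k(t/M)\mathbf 1\{|t|\le M\}$ satisfies $\int Kp\le-e^{-b_1k}$, where $b_1=b_0+4$.

*A perturbation of the conditional coverage.* The polynomial $\mathsf P_k$ is bounded by one on $[-1,1]$ and orthogonal to all polynomials of lower degree. Taylor's theorem, followed by Cauchy's estimate on a circle of radius $\sqrt\kappa$, gives
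$$\eta:=\sup|p*\varphi_S|\le\frac{2\sup|\varphi_r^{(k)}|}{k!}\le\sqrt k\,(e/\kappa)^{k/2}.$$
Since $\int K\le b$, we can fix $\kappa$ so that $\eta\le1$ and $\eta\int K\le e^{-b_1k}/2$ for large $k$. Then $\psi=p+\eta$ satisfies
$$|\psi|\le2,\qquad\psi*\varphi_S\ge0,\qquad\int K\psi\le-\tfrac12e^{-b_1k}.$$

*The competing region.* In (6), replace $\alpha$ by $\alpha-\tau\psi(T_\theta)$, for a small $\tau>0$. As in Section S3.3, the acceptance probabilities converge to those of a limit test $a$. This test has $e_a=\tau\psi$, so the region is locally valid.

Apply (S4) at level $\alpha-\tau\psi(t)$, with the original test $a^\star$ as the competitor. Together with Lemma S3.2, this gives
$$\Sigma^{-1/2}\{\operatorname{risk}(\mathcal C)-\mathcal V\}\le\tau\int K_{\alpha-\tau\psi(t)}(t)\,\psi(t)\,dt\le-\tfrac\tau2e^{-b_1k}+4b^2\tau^2.$$
With $\tau=e^{-b_1k}/(16b^2)$, the right side equals $-e^{-2b_1\kappa/r}/(64b^2)$. Since $v(M)\le2\chi$, the claim follows. ∎

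### S3.6 Proposition 4.6: Comparison with FAB-PPI

The difference $\sqrt n(\overline U-\widehat m')$ converges to a centred normal variable $D$. It is asymptotically uncorrelated with $\overline\varepsilon$ and $\widehat m$, so $D$ is independent of $(\bar g,\bar\Delta)$. Both $\widehat\Delta'-\widehat\Delta$ and $\widehat m'-\widehat m$ are multiples of $\overline U-\widehat m'$. The rescaled FAB-PPI estimators therefore converge to
$$\bar\Delta'=\bar\Delta+cD,\qquad\bar m'=\bar g-\bar\Delta-rD,$$
for some constant $c$. Denote their variances by $\sigma^2$ and $\sigma_m^2=Fr/(1-r)$.

Put $z=z_{1-(\alpha-\delta)/2}$ and
$$\mathcal R=\{y:(\bar\Delta'-y)/\sigma\in\operatorname{int}\mathcal A_\delta(y/\sigma,1)\}.$$
Let $E$ be the event that $|\bar m'+y|<\sigma_mz$ for some $y\in\mathcal R$. By Lemma S2.1, this is an open condition on the estimates and their standard errors. The portmanteau theorem gives
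$$\liminf_n\Pr\nolimits_{n,g,\Delta}(\theta_0\in\mathcal C^{\rm FAB}_{\alpha,\delta})\ge\Pr\nolimits_{g,\Delta}(E).$$
It therefore suffices to bound the risk of $E$. Each interval $\operatorname{int}\mathcal A_\delta$ has Gaussian mass $1-\delta>1/2$, and so contains zero.

*Strict inequality.* Let $g=0$ and take $y=\Gamma^{1/2}T$. Both $\bar\Delta'-y$ and $\bar m'+y$ are linear combinations of $W$ and $D$, so they are centred normal and independent of $T$. Since $\operatorname{var}(y)>0$, their variances are strictly smaller than $\sigma^2$ and $\sigma_m^2$, respectively.

Reducing the variance of a centred normal law cannot reduce the mass of an interval containing zero. Given $T$, the event $y\in\mathcal R$ therefore fails with probability at most $\delta$. The event $|\bar m'+y|<\sigma_mz$ fails with probability $\alpha-\delta-\eta$, for a constant $\eta>0$. Hence the test $a=\Pr(E\mid W,T)$ has $e_a\ge\eta$. By (S4), its risk exceeds $\mathcal V$.

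*Size of the gap.* Changing $g$ translates $\bar m'$ and leaves $\bar\Delta'$ unchanged. The set $\mathcal R$ is nonempty, since it contains $\bar\Delta'$. By the one-dimensional Brunn–Minkowski inequality,
$$\int\Pr\nolimits_{g,\Delta}(E)\,dg=\mathbb E_\Delta\operatorname{vol}\big(\mathcal R+(-\sigma_mz,\sigma_mz)\big)\ge\mathbb E_\Delta\operatorname{vol}(\mathcal R)+2\sigma_mz.$$
Now let $a(w,t)$ be the probability that $\Gamma^{1/2}t\in\mathcal R$, given $\bar\Delta=\Gamma^{1/2}(t+w)$. Because $\mathcal R$ has coverage $1-\delta$, we have $e_a=\alpha-\delta$. Applying (S4) with $M=1$ gives
$$\int\mathbb E_\Delta\operatorname{vol}(\mathcal R)\,\pi(d\Delta)=\Gamma^{1/2}\iint a\,h(t+w)\,dw\,dt\ge\Gamma^{1/2}\{v(1)+c_0(\alpha-\delta)\},$$
where $c_0>0$ is the integral of $K$ at $M=1$.

In the other direction, use $\mathcal A_\alpha(t,1)$ as a competitor in (S4). With Lemma S2.2, this gives $v(M)\le e^{L\rho_0|1-M|}v(1)$. By (4), $\mathcal V\le\Gamma^{1/2}v(1)+O(r)$. Writing $\gamma=\alpha-\delta$, we conclude that
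$$\operatorname{risk}(\mathcal C^{\rm FAB}_{\alpha,\delta})-\mathcal V\ge c_0\Gamma^{1/2}\gamma+2\sqrt{Fr}\,z_{1-\gamma/2}-O(r).$$
If $\gamma\ge\sqrt r\log(1/r)$, the first term exceeds the claimed bound for small $r$. Otherwise, $z_{1-\gamma/2}\ge(1-o(1))\sqrt{\log(1/r)}$, and the second term gives the bound. ∎

### S3.7 Proposition 4.7: Robustness

The first claim is Lemma S2.2. If the second fails, there are bounded $w_k$, matrices $\|M_k\|\le1$ and points $|x_k|\to\infty$ that violate one of the implications. Pass to a subsequence with $w_k\to w$, so that $|w|\ne\chi$.

The points $t_k=x_k-M_kw_k$ tend to infinity. Vanishing influence gives $Q_{t_k,M_k}-\ell(t_k)\to|\cdot|^2/2$ locally uniformly. By Lemma S2.1, the acceptance indicators tend to $\mathbf 1\{|w|\le\chi\}$, a contradiction. ∎

### S3.8 Corollary 4.8: Expected Volume

The mean of $P_{n,g,\Delta}$ is $\theta_0-g/\sqrt n$. Replacing $\theta_0$ by $\theta_0-y/\sqrt n$ subtracts $y$ from $\sqrt n\,\widehat g$ and $\sqrt n\,\widehat m'$, and leaves the estimated rectifiers and variances unchanged. Section S3.3 then shows that CFAB-PPI is exact at every $(g,\Delta)$. Fatou's lemma in $y$ transfers the bounds of Section S3.6 to (10).

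*Attainment.* The set in braces in (9) has uniformly bounded volume. By Lemma S2.1 and Fubini's theorem, this volume is continuous at $(x,M)$ for almost every $x$.

Also, $\widehat\Sigma\preceq n^{-1}\sum_i(V_i-\mathbb EV)(V_i-\mathbb EV)^\top$. The Cauchy–Binet formula then gives $\mathbb E\det\widehat\Sigma\le\det\operatorname{var}(V)$, so the rescaled volumes are uniformly integrable. Their expectations converge to
$$\det(\Sigma)^{1/2}\iint a^\star(w,x-Mw)\,\varphi(x-\Gamma^{-1/2}\Delta)\,dw\,dx,$$
whose integral against $\pi$ is $\mathcal V$.

*Lower bounds.* Consider either the exact or the valid tests in the limit experiment. Let $\mathcal V_s$ be their least risk when the integral in (S3) is restricted to $|g|\le s$. Each class is weak-* compact in $L^\infty$, and the restricted risks are weak-* continuous and increasing in $s$. Hence $\mathcal V_s$ increases to the least unrestricted risk in the class.

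For each fixed $y$, apply Section S1.2 and translate $\bar g$ by $y$. This gives
$$\liminf_n\int_{|g-y|\le s}\int\Pr\nolimits_{n,g,\Delta}(\theta_0-y/\sqrt n\in\mathcal C_n)\,\pi(d\Delta)\,dg\ge\mathcal V_s.$$
Integrate over $|y|\le R$, using Fatou's lemma and Fubini's theorem:
$$\liminf_n\int_{|g|\le R+s}\int\mathbb E_{n,g,\Delta}\operatorname{vol}\{y:|y|\le R,\ \theta_0-y/\sqrt n\in\mathcal C_n\}\,\pi(d\Delta)\,dg\ge\mathcal V_s\operatorname{vol}\{|y|\le R\}.$$
The integrand is bounded, so the reverse Fatou lemma shows that (10) is at least $\mathcal V_s\{R/(R+s)\}^d$. Let $R\to\infty$ and then $s\to\infty$. The bounds for limit tests in Sections S3.3 and S3.4 complete the proof. ∎
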